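# When can a learning algorithm be sketched?

Claude

*Autonomous unpublished manuscript*

## Abstract

How smooth must a learning algorithm be before the effect of deleting training data can be predicted from a small sketch? Gunn recently gave such a sketch for $d$ deletions, assuming that the Taylor coefficients of the model's output, as a function of the data weights, decay in Frobenius norm like $(4\sqrt d)^{-r}$. We determine how far this assumption can be relaxed.

Suppose that along the deletion path the $r$th Taylor coefficient has Frobenius norm at most $1/(B_1\cdots B_r)$, where $B_1\ge B_2\ge\cdots>0$. With error $\varepsilon$ and the storage of $K$ models, we show that the largest number $d$ of deletions that any scheme can handle satisfies
$$\sqrt d=\frac2\pi\sum_{\ln(1/\varepsilon)<r\le\ln K}\frac{B_r}{r}\ \pm\ O(B_1).$$
In particular, every fixed radius $B_r=B$ allows overhead polynomial in $1/\varepsilon$, and the optimal exponent grows as $\Theta(e^{\pi\sqrt d/2B})$.

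Sketches of size independent of the dataset exist for all $d$ and $\varepsilon$ exactly when $\sum_r B_r/r=\infty$, which is the Denjoy–Carleman condition for quasi-analyticity. When the series converges, every table of counterfactual outcomes satisfies the assumption after scaling by a constant. Storing all the retrained models is then essentially optimal.

## 1 Introduction

A data deletion scheme answers questions of the form: what would this model have done if these examples had been left out of training? In the formulation of Gunn [Gun26] it has two parts:

- *precomputation*, which sees a learning algorithm $\mathcal A$ and stores a sketch of it; and
- *prediction*, which sees the sketch, a set $D$ of at most $d$ examples, and a measurement $\phi$, and estimates the value of $\phi$ on the model trained without $D$.

Gunn achieves error $\varepsilon$ at $\tilde O(1/\varepsilon^2)$ times the ordinary cost of training, storage and inference, however large the dataset is. The scheme estimates the terms of a Taylor series in the data weights and adds them up. Its analysis assumes *stability*: the series must converge, in Frobenius norm, out to radius $4\sqrt d$.

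Gates such as softmax and normalization have complex singularities, so we should expect this radius to be finite. If it equals $B$, Gunn's theorem covers $B^2/16$ deletions, and beyond $B^2$ deletions the series can diverge. Is this a limit of data deletion, or only of summing Taylor series?

We show that it is the latter, and we locate the true limit. We assume derivative bounds only on the real segment leading from the full dataset to the reduced one, and we allow these bounds to grow arbitrarily quickly with the order. Our findings are as follows.

- Gunn's sketch, read by a new prediction algorithm, handles any number of deletions at any positive radius. It even works for some classes whose Taylor series have radius zero.
- No other data structure reaches farther, apart from an additive $O(B_1)$ in $\sqrt d$. At fixed radius, every scheme needs storage doubly exponential in $\sqrt d$.
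- Once the derivative bounds stop being quasi-analytic, accurate prediction of even one deletion needs storage proportional to the size of the dataset.

The lower bounds are unconditional. They hold for computationally unbounded schemes that know the possible measurements in advance.

### 1.1 Technical overview

**The setting.** The learning algorithm $\mathcal A$ maps downweights $\mathbf w\in[0,1]^n$ to $p$ model parameters. Ordinary training is $\mathcal A(\mathbf 0)$, and training without $D$ is $\mathcal A(\mathbf 1_D)$. We want to estimate $f(\mathbf 1_D)$ for $f=\phi\circ\mathcal A$. A scheme has *overhead* $K$ if it costs $K$ times as much as training, storing and evaluating one model. See Section 4.1 for the precise conventions.

**The stability assumption.** A *profile* is a sequence $B_1\ge B_2\ge\cdots>0$. We assume that at each point $\mathbf w$ of the segment from $\mathbf 0$ to $\mathbf 1_D$, the Taylor coefficients $\mathbf T^{(r)}(\mathbf w)$ of $f$ satisfy
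$$|f(\mathbf w)-f(\mathbf 0)|\le1,\qquad \|\mathbf T^{(r)}(\mathbf w)\|_{\mathrm F}\le\frac1{B_1\cdots B_r}\quad(r\ge1).\tag{1}$$
One can think of $B_r$ as the radius of convergence suggested by the $r$th derivative. Up to normalization, Gunn's assumption implies (1) with $B_r=3\sqrt d$ (Section 3.1).

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Fix a profile, $0<\varepsilon\le e^{-14}$ and $K\ge1$, and let*
$$L_*=\frac2\pi\sum_{\ln(1/\varepsilon)<r\le\ln K}\frac{B_r}r.$$

- *If $\sqrt d\le L_*-CB_1$, some scheme handles $d$ deletions with error $\varepsilon$ and overhead $K$.*
- *If $\sqrt d\ge L_*+CB_1$, every scheme that handles $d$ deletions with error $\varepsilon$ stores at least $Kp$ bits, for every $p$ and all large $n$.*

**Theorem 2.** *If $\sum_rB_r/r=\infty$, then for all $d$ and $\varepsilon$ some scheme has overhead independent of $n$ and $p$. If $\sum_rB_r/r<\infty$, there is $\varepsilon_B>0$, depending only on the profile, such that any error below $\varepsilon_B$ requires $0.08\,p\sum_{j\le d}\binom nj$ bits. This remains true if (1) is promised on all of $[0,1]^n$.*

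Here are three examples. In the first two, $\sqrt d/B_1$ exceeds an absolute constant. In the third, $d$ is fixed and $\varepsilon<\varepsilon_B$.

| Profile | Optimal overhead |
|---|---|
| $B_r=B$ | $(1/\varepsilon)^{\Theta(e^{\pi\sqrt d/2B})}$ |
| $B_r=1/\ln(r+2)$ | $\exp\big((\ln\frac1\varepsilon)^{\Theta(e^{\pi\sqrt d/2})}\big)$ |
| $B_r=1/\ln^{1.01}(r+2)$ | $\Theta(n^d)$ |

These are worst-case statements. We do not determine the constants hidden by $\Theta$, and we do not improve Gunn's exponent 2 in the range where it applies.

**Predicting by extrapolation.** Let $L=\sqrt d$ and $g(t)=f(t\mathbf 1_D/L)-f(\mathbf 0)$. With overhead $e^{O(s)}$, Gunn's sketch gives the first $s$ Taylor coefficients of $g$ at $0$, each to within $e^{-s}$ times its bound in (1). This accuracy degrades as we move along the segment. Roughly, moving a distance $\frac2\pi B_r/r$ turns accuracy $e^{-r}$ into $e^{-(r-1)}$, and $L_*$ is the distance covered before the accuracy reaches $\varepsilon$.

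To prove this, we fold the segment at its far end, so that $g(L)$ becomes the central value of a function whose derivatives we know at both ends. Integration by parts gives the Fourier transform of that function at high frequencies, and a Poisson integral recovers the central value. The resulting predictor is a reweighted Taylor sum.

**Hiding bits from the origin.** The same Poisson integral produces a polynomial $G$ that obeys (1) and is noticeably large at $L$, although all its derivatives at $0$ are a factor $e^{-s}$ below their bounds. We place signed copies of $G$ on $e^{2s}$ disjoint blocks of examples. While one block is being deleted the others stay at $0$, where together they contribute no more Frobenius norm than a single active block. Each prediction reveals a sign, so the sketch must contain all of them.

**When stability is free.** Take any bounded table of counterfactual outcomes. Interpret the downweight $w_i$ as deleting example $i$ with probability $H(w_i)$, and average over the deletions. If the derivatives of $H$ are controlled by $\sqrt{H(1-H)}$, Parseval's identity bounds all the Frobenius norms with no dependence on $n$. When $\sum B_r/r$ converges, such an $H$ can climb from 0 to 1 within a bounded distance.

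### 1.2 Related work

**Sketches for data attribution.** The closest work is [Gun26], whose precomputation and variance bound we use unchanged. Liaw, Mehta, Velegkas and Zhou [LMVZ26] combine that approach with reverse-mode differentiation and apply it to context attribution. First-order methods include [IE25] and its sketched version [CGT+26]. We are not aware of earlier lower bounds under Frobenius stability, or of guarantees for these sketches beyond the radius of convergence.

**Space lower bounds for unlearning.** Memory lower bounds for unlearning appear in [GKK+23, CGR+25, RSS26]. They concern reproducing a retrained model, whereas we ask for one approximate measurement under a smoothness promise. Our encoding step is the standard bound for the index problem [KNR99].

**Analytic continuation.** For bounded analytic functions in a strip, Trefethen [Tre20] shows that digits of accuracy are lost at the rate $e^{-\pi x/2}$. This is the one-variable phenomenon behind the first row of our table. Continuation along a strip is also central to Barvinok's algorithms for partition functions [Bar16].

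**Quasi-analytic functions.** The sum in Theorem 1 is the one in Bang's estimates [Ban53], and $\ln K$ plays the role of the *Bang degree* of Nazarov, Sodin and Volberg [NSV02]. Combining Fourier transforms with harmonic estimates is Carleman's method [Car26], recently used in learning theory by Koehler and Wu [KW25]. The constant $2/\pi$ is also classical: see [Hir50], the discussion of it in [NSV02], and the sharp asymptotics for flat functions in [MS02]. Lemmas 2 and 3 are versions of these estimates. We prove them because we need a finite interval, noisy data, a linear estimator, and constants uniform in the profile.

**Other work.** Section 3.5 uses the classical construction of cutoff functions by repeated convolution [Hör83, Section 1.3]. That averaging over random deletions stabilizes any bounded algorithm is known from bagging [SBW24].

## 2 Preliminaries

### 2.1 Notation

As in [Gun26], $\mathcal A$ and $\phi$ are arithmetic circuits, so $f$ is a polynomial. Its Taylor coefficients are the symmetric tensors with
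$$f(\mathbf w+\mathbf y)=\sum_{r\ge0}\langle\mathbf T^{(r)}(\mathbf w),\mathbf y^{\otimes r}\rangle.$$
Inner products are conjugate-linear in the first argument. For a function of one variable we write $g^{[r]}=g^{(r)}/r!$. Let $n[r]=\binom{n+r-1}r$ and $\ln^+x=\max(\ln x,0)$.

Given a profile, set
$$m_0=1,\qquad m_r=\frac1{B_1\cdots B_r},\qquad S(a,b)=\sum_{a<r\le b}\frac{B_r}r.$$
Since the profile is non-increasing, $m_am_b\le m_{a+b}$, the sequence $m_r^{1/r}$ is non-decreasing, and
$$S(a,ca)\le B_1(1+\ln c)\qquad(a,c\ge1).\tag{2}$$

### 2.2 Standard facts

**Fact 1** ([Gun26, Section 3.1 and Lemmas 3 and 4]).

- A circuit $f$ can be evaluated over $\mathbb C[z]/(z^{s+1})$ in $O(\mathsf{size}(f)\,s\log(2s))$ operations.
- If $\mathbf T$ is a symmetric $r$-tensor and $\boldsymbol\psi\in\mathbb C^n$ is a uniformly random unit vector, then $n[r]\langle\mathbf T,\boldsymbol\psi^{\otimes r}\rangle\langle\boldsymbol\psi,\mathbf u\rangle^r$ has mean $\langle\mathbf T,\mathbf u^{\otimes r}\rangle$ and variance at most $4^r\|\mathbf T\|_{\mathrm F}^2\|\mathbf u\|^{2r}$.
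- The median of means $\mathsf{MOM}_q$ of $J$ independent samples of variance $\sigma^2$, split into $q$ equal blocks, is within $2\sigma\sqrt{q/J}$ of the mean except with probability $2e^{-q/8}$.

**Fact 2** (the index problem). Suppose every string in $\{\pm1\}^N$ is encoded in $b$ bits so that each coordinate can be recovered with probability $2/3$, using shared randomness. Then $b\ge0.08N$. Indeed, for a uniform string, Fano's inequality shows that the encoding carries at least $0.08$ bits about each of the $N$ independent coordinates.

**Fact 3** ([Gar07, Chapter I]). A bounded analytic function $F$ on $\Re z>0$ has boundary values almost everywhere, and
$$F(z)=\int_{\mathbb R}P_z(y)F(\mathrm iy)\,dy,\qquad P_{x+\mathrm i\xi}(y)=\frac1\pi\,\frac x{x^2+(y-\xi)^2}.$$

**Fact 4** (Gaussians). Let $Z\sim N(0,b^2/s)$ have density $\gamma$. Then $\Pr[Z\le-2b]\le e^{-2s}$, and the convolution of $\gamma$ with a bounded function is entire. By the norm formula for Hermite polynomials,
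$$\Big\|\frac{\gamma^{(j)}}{\gamma}(Z)\Big\|_{L^2}=\prod_{i=1}^j\frac{\sqrt{si}}b\le\prod_{i=1}^j\frac{s+i}{2b}.$$

## 3 The toolkit

Section 3.1 compares our assumption with Gunn's. Section 3.2 estimates a Poisson integral, which we use to extrapolate in Section 3.3 and to build a hard function in Section 3.4. Section 3.5 smooths arbitrary tables.

### 3.1 Stability along a path

**Definition 1.** A function $f$ is *$B$-stable on* $X\subseteq[0,1]^n$ if (1) holds for all $\mathbf w\in X$.

Gunn's theorem uses the bound $\|\mathbf T^{(r)}(\mathbf 0)\|_{\mathrm F}\le\alpha(4\sqrt d)\cdot(4\sqrt d)^{-r}$ for $r\ge1$. Abbreviate the first factor by $\alpha$. For $\|\mathbf w\|\le\sqrt d$ this gives $|f(\mathbf w)-f(\mathbf 0)|\le\alpha/3$ and
$$\|\mathbf T^{(r)}(\mathbf w)\|_{\mathrm F}\le\alpha\sum_{j\ge r}\binom jr\frac{(\sqrt d)^{j-r}}{(4\sqrt d)^{j}}=\frac{4\alpha}3\,(3\sqrt d)^{-r}.$$
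So $3f/(4\alpha)$ is stable on every deletion path, with the constant profile $3\sqrt d$.

The converse fails. Let $f(\mathbf w)=1/(1+e^{-\langle\mathbf a,\mathbf w\rangle})$ for $\mathbf a\in\mathbb R^n$. The sigmoid is bounded by 1 on $|\Im z|\le\pi/2$, so by Cauchy's estimate $f$ is stable on the whole cube with $B_r=\pi/(2\|\mathbf a\|)$. But its Taylor series diverges at $\mathbf 1_D$ whenever $|\langle\mathbf a,\mathbf 1_D\rangle|>\pi$. Our upper bound uses only finitely many derivatives at real points, so it covers such gates too.

*Remark.* The experiment in [Gun26, Figure 1] does not exclude a finite radius. It plots $\sqrt{n[r]}\,|\langle\mathbf T^{(r)},\boldsymbol\psi^{\otimes r}\rangle|$ for a few directions $\boldsymbol\psi$. In the sigmoid example $\mathbf T^{(r)}$ has rank at most one. As $n\to\infty$ with $\|\mathbf a\|$ fixed, the statistic therefore tends in distribution to $\|\mathbf T^{(r)}\|_{\mathrm F}|\zeta|^r/\sqrt{r!}$, where $\zeta$ is a standard complex Gaussian. This decays super-exponentially, although $\|\mathbf T^{(r)}\|_{\mathrm F}$ does not.

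### 3.2 A Poisson integral

Fix integers $1\le k\le s$, numbers $0<b_j\le1/j$, and a cutoff $Y\in(0,\infty]$. Define
$$\Omega(y)=\sum_{k<j\le s}\ln^+\big(b_j\min(|y|,Y)\big),\qquad U(z)=\int P_z(y)\,\Omega(y)\,dy,\qquad \ell=\frac2\pi\sum_{k<j\le s}b_j.$$
The function $U$ is nonnegative and harmonic on $\Re z>0$, is symmetric about the real axis, and has boundary values $\Omega$. Hence there is an analytic function $E$ on this half-plane, positive on the real axis, with
$$|E(z)|=e^{-U(z)}\le1,\qquad |E(\mathrm iy)|=e^{-\Omega(y)}\ \text{ almost everywhere}.$$

**Lemma 1.** *For $x>0$ and $\xi\in\mathbb R$,*
$$U(x)\le\ell x\qquad\text{and}\qquad U(x+\mathrm i\xi)\ge\ell x-\frac{x^3}{18k^2}-\frac{sx}Y.$$

*Proof.* The $j$th summand of $\Omega(y)$ is the integral of $\mathbf 1[|y|>v]\,dv/v$ over $1/b_j<v<Y$. The mass of $\{|y|>v\}$ under $P_{x+\mathrm i\xi}$ is smallest at $\xi=0$, where it equals $\frac2\pi\arctan(x/v)$. Therefore
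$$U(x+\mathrm i\xi)\ge U(x)=\frac2\pi\sum_{k<j\le s}\int_{1/b_j<v<Y}\arctan(x/v)\,\frac{dv}v.$$
Since $a-a^3/3\le\arctan a\le a$ for $a\ge0$, the integral over all $v>1/b_j$ lies between $xb_j-(xb_j)^3/9$ and $xb_j$. The part with $v\ge Y$ is at most $x/Y$. Finally, $\sum_{j>k}j^{-3}\le1/(2k^2)$. ∎

### 3.3 Extrapolating from the origin

**Lemma 2.** *Let $1\le k\le s$ be integers and let $0<L\le\frac2\pi S(k,s)-8B_1$. There are weights $c_0,\dots,c_s$, depending only on the profile and on $k,s,L$, with $\sum_r|c_r|m_r\le2se^{s-k}$ and the following property. If $g\in C^s[0,L]$ and $|g^{[r]}|\le m_r$ on $[0,L]$ for $0\le r\le s$, then*
$$\Big|g(L)-\sum_{r=0}^sc_r\,g^{[r]}(0)\Big|\le29e^{-k}.$$

*Proof.* Rescaling the variable, we may assume $B_1=1$. If $L\le e^{-k}$, take $c_0=1$ and all other weights zero. So suppose $L>e^{-k}$. Put
$$b_j=\frac{B_j}{j+1},\qquad M_r=\frac1{b_1\cdots b_r}=(r+1)!\,m_r,$$
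and define $\Omega,U,E,\ell$ with cutoff $Y=s$. Note that $0\le\Omega\le\ln(s^s/s!)\le s$.

**Folding the interval.** Let $\chi(t)=L-4\ln\cosh(t/4)$, and let $\pm\tau$ be its zeros. Since $|a|-\ln2\le\ln\cosh a\le|a|$, we have $L\le\tau\le L+3$. On $[-\tau,\tau]$ define
$$h(t)=\operatorname{sech}(t/4)\,g(\chi(t)),$$
so that $h(0)=g(L)$. We claim that for $r\le s$,
$$h^{(r)}(t)=\sum_{j\le r}a_{rj}(t)\,g^{[j]}(\chi(t)),\qquad\sum_{j\le r}|a_{rj}(t)|\,m_j\le2M_r\operatorname{sech}(t/4),\tag{3}$$
where the $a_{rj}$ do not depend on $g$.

For a power series in $v$, let $\|\sum_j e_jv^j\|_\rho=\sum_j|e_j|\rho^j$. This norm is submultiplicative. Fix $t$, and let $\Delta(v)=\chi(t+v)-\chi(t)$ and $\theta=\tanh(t/4)$. The addition formula gives
$$-\Delta'(v)=\theta+(1-\theta^2)\,\frac{\tanh(v/4)}{1+\theta\tanh(v/4)}.$$
For $\rho\le1$ we have $\|\tanh(v/4)\|_\rho=\tan(\rho/4)\le1/3$. Thus $\|\Delta'\|_\rho\le|\theta|+(1-\theta^2)/2\le1$, and so $\|\Delta\|_\rho\le\rho$. Up to order $s$ in $v$,
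$$h(t+v)=\operatorname{sech}(t/4)\,e^{\Delta(v)/4}\sum_{j\le s}g^{[j]}(\chi(t))\,\Delta(v)^j.$$
The coefficient of $v^r$ in $e^{\Delta/4}\Delta^j$ vanishes for $j>r$, and otherwise has modulus at most $e^{1/4}\rho^{j-r}$. For $r\ge1$ choose $\rho=m_r^{-1/r}\le1$, so that $m_j\rho^{j-r}\le m_r$ for all $j\le r$. Summing over $j$ and multiplying by $r!$ proves (3). The case $r=0$ is immediate.

**Estimating the transform.** Let $\hat h(z)=\int_{-\tau}^\tau h(t)e^{-zt}\,dt$. For real $y$, let $r$ be the number of $j\le s$ with $b_j\min(|y|,s)>1$. These indices form an initial segment. Hence
$$M_r|y|^{-r}\le e^{-\Omega(y)},\qquad M_j|y|^{-j}\le1\quad(j\le r),$$
and $|y|>2$ if $r\ge1$. Integrating by parts $r$ times,
$$\hat h(\mathrm iy)=-\sum_{j<r}\frac{\big[h^{(j)}(t)e^{-\mathrm iyt}\big]_{-\tau}^{\tau}}{(\mathrm iy)^{j+1}}+\frac1{(\mathrm iy)^r}\int_{-\tau}^\tau h^{(r)}(t)e^{-\mathrm iyt}\,dt.$$
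Now apply (3), using $\chi(\pm\tau)=0$ and $\int\operatorname{sech}(t/4)\,dt=4\pi$. We obtain functions $\beta_j$, independent of $g$, such that
$$\Big|\hat h(\mathrm iy)-\sum_{j\le s}\beta_j(y)\,g^{[j]}(0)\Big|\le8\pi e^{-\Omega(y)},\qquad\sum_{j\le s}|\beta_j(y)|\,m_j\le2s.\tag{4}$$

**Recovering the central value.** Let $\kappa$ be the triangular probability density on $[-e^{-2k},e^{-2k}]\subset[-\tau,\tau]$. Its Fourier transform $\hat\kappa$ is nonnegative, and $\frac1{2\pi}\int\hat\kappa=\kappa(0)=e^{2k}$. Set
$$I=\int h(t)e^{-kt}\kappa(t)\,dt=\frac1{2\pi}\int\hat\kappa(\xi)\,\hat h(k+\mathrm i\xi)\,d\xi.$$
We have $|h|\le1$, and $|h'|\le4$ by (3). Therefore
$$|I-g(L)|\le e^{-2k}(4+k)e^{ke^{-2k}}\le3e^{-k}.\tag{5}$$

The function $e^{-\tau z}\hat h(z)/E(z)$ is bounded and analytic on $\Re z>0$. By Fact 3 and Fubini's theorem, $I=\int\Phi(y)\hat h(\mathrm iy)\,dy$, where
$$\Phi(y)=\frac{e^{-\mathrm i\tau y}}{2\pi E(\mathrm iy)}\int\hat\kappa(\xi)\,e^{\tau z}E(z)P_z(y)\,d\xi,\qquad z=k+\mathrm i\xi.$$
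Since $\sum_{j>k}\frac1{j(j+1)}\le\frac12$, we have $\ell\ge\frac2\pi S(k,s)-\frac12$. Lemma 1 then gives
$$U(k+\mathrm i\xi)\ge k\big(\tfrac2\pi S(k,s)-2\big)\ge k(L+6)\ge k(\tau+3).$$
It follows that
$$\int|\Phi|\,e^{-\Omega}\le e^{2k}e^{-3k}=e^{-k},\qquad\int|\Phi|\le e^{s-k}.$$
Define $c_j=\int\Phi\beta_j$. By (4), $\sum_j|c_j|m_j\le2se^{s-k}$ and $|I-\sum_jc_jg^{[j]}(0)|\le8\pi e^{-k}$. Combining this with (5) proves the lemma, as $3+8\pi<29$. ∎

### 3.4 Hiding from the origin

The next lemma shows that extrapolation cannot reach much farther. It controls derivatives of every order, which our lower bound will need.

**Lemma 3.** *Let $1\le k\le s$ be integers and let $L\ge\frac2\pi S(k,s)+9B_1$. There is a real polynomial $G$ such that, for all $r\ge0$,*
$$|G^{[r]}|\le m_r\ \text{ on }[0,L],\qquad|G^{[r]}(0)|\le e^{-s}m_r,\qquad G(L)\ge\tfrac14e^{-11k}.$$

*Proof.* Again assume $B_1=1$. This time put $b_j=B_j/j$ and $M_r=1/(b_1\cdots b_r)=r!\,m_r$, and take $Y=\infty$. Then $\ell=\frac2\pi S(k,s)$.

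**A function that vanishes on a half-line.** Let
$$F(z)=\frac{e^{-k}}k\,\frac{E(z)}{(1+z/k)^{k+2}},\qquad h(t)=\frac1{2\pi}\int F(\mathrm iy)e^{\mathrm iyt}\,dy.$$
For $r\le k$ we have $|y|^r/M_r\le(k^r/r!)(|y|/k)^r\le e^k|1+\mathrm iy/k|^k$. The further factors $b_j|y|$ with $k<j\le r$ multiply to at most $e^{\Omega(y)}$ when $r\le s$. So for all $r\le s$,
$$|y|^r|F(\mathrm iy)|\le\frac{M_r}{k(1+y^2/k^2)}.$$
Thus $h\in C^s(\mathbb R)$ and $|h^{(r)}|\le M_r/2$ for $r\le s$. Also $h$ is real, because $F(\bar z)=\overline{F(z)}$.

Since $|F(z)|=O((1+|z|)^{-2})$ in the half-plane, we can move the contour to any line $\Re z=x>0$. This gives
$$|h(t)|\le\tfrac12e^{-k}e^{xt}\sup_y|E(x+\mathrm iy)|.$$
Letting $x\to\infty$ shows that $h(t)=0$ for $t<0$. Taking $x=2k$ and using Lemma 1 shows that $|h(t)|\le\frac12e^{2k(t-\ell)}$. Finally, Fourier inversion on the line $x=k$ and Lemma 1 give
$$\int h(t)e^{-k(t-\ell)}\,dt=e^{k\ell}F(k)\ge\frac{e^{-k}}{k\,2^{k+2}}\ge e^{-4k}.$$

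**Controlling all derivatives.** Let $v(t)=\mathbb E\,h(t-Z)$, where $Z\sim N(0,1/s)$. To compute $v^{(r)}$, place up to $s$ derivatives on $h$ and the rest on the Gaussian density. The integrand vanishes unless $Z\le t$. By Cauchy–Schwarz and Fact 4,
$$|v^{(r)}(t)|\le\tfrac12M_r\Pr[Z\le t]^{1/2}\qquad\text{for all }r\ge0.\tag{6}$$
For $t\le-2$, the last factor is at most $e^{-s}$.

**Finding a large value.** Since $1\le\mathbb Ee^{-kZ}$ and $\mathbb Ee^{-2kZ}\le e^{2k}$, the bounds on $h$ imply
$$|v(\ell+a)|\le\tfrac12\min\big(1,e^{2k(a+1)}\big),\qquad\int v(\ell+a)e^{-ka}\,da\ge e^{-4k}.$$
The range $|a|>7$ contributes at most $\frac12(e^{-5k}+e^{-7k})\le\frac12e^{-4k}$ to this integral. As $\int_{-7}^7e^{-ka}\,da\le e^{7k}$, there is $t_*\le\ell+7$ with $v(t_*)\ge\frac12e^{-11k}$.

Let $G_0(t)=v(t+t_*-L)$. Because $t_*-L\le-2$, (6) shows that $G_0$ satisfies all three conclusions with a factor of 2 to spare. It is entire, so some Taylor polynomial $G$ is within $\frac14e^{-11s}$ of it on the disc $|z|\le L+1$. By Cauchy's estimate, $|G^{[r]}-G_0^{[r]}|\le\frac14e^{-11s}$ on $[0,L]$ for every $r$. Since $m_r\ge1$, this $G$ works. ∎

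### 3.5 Smoothing an arbitrary table

**Lemma 4.** *For every profile and integer $s\ge1$, there is an entire function $H$ whose restriction to $\mathbb R$ is a distribution function, with $H(0)\le e^{-2s}$, with $H(t)\ge1-e^{-2s}$ for $t\ge4\pi S(0,s)+4B_1$, and with*
$$|H^{[r]}(t)|\le2^{-r}m_r\sqrt{H(t)(1-H(t))}\qquad(r\ge1,\ t\in\mathbb R).$$

*Proof.* Let $a_j=4\pi B_j/j$, and let $X_j$ have density $\mu_j(x)=\frac2{a_j}\sin^2(\pi x/a_j)$ on $[0,a_j]$. This density is $C^1$ on $\mathbb R$. Its score $(\mu_j'/\mu_j)(X_j)$ has mean zero and $L^2$ norm $2\pi/a_j=j/(2B_j)$.

Let $Z\sim N(0,B_1^2/s)$ have density $\gamma$, take all these variables independent, and let $H$ be the distribution function of
$$X=2B_1+Z+X_1+\dots+X_s.$$
Fact 4 shows that $H$ is entire and gives both tail bounds.

Now $H$ is a step function convolved with $\mu_1,\dots,\mu_s,\gamma$. To differentiate it $r$ times, place one derivative on each of the first $\min(r,s)$ densities and any others on $\gamma$. This gives $H^{(r)}(t)=\mathbb E[\mathbf 1_{X\le t}W]$, where
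$$W=\frac{\gamma^{(\max(r-s,0))}}\gamma(Z)\prod_{j\le\min(r,s)}\frac{\mu_j'}{\mu_j}(X_j).$$
By independence and Fact 4, $\mathbb EW=0$ and $\|W\|_{L^2}\le\prod_{j\le r}j/(2B_j)=2^{-r}r!\,m_r$. So $H^{(r)}(t)$ is the covariance of $\mathbf 1_{X\le t}$ and $W$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 5.** *For every $N$ there is $\eta>0$, depending only on $N$, with the following property. Let $H$ be as in Lemma 4. Let $Q$ be a real polynomial with $|Q-H|\le\eta$ at all complex points within distance $2B_1$ of $[0,L]$. Let $F$ be a real multilinear polynomial with $|F|\le1$ on $\{0,1\}^N$. Then the Taylor coefficients of $F(Q(x_1),\dots,Q(x_N))$ satisfy*
$$\|\mathbf T^{(r)}(\mathbf x)\|_{\mathrm F}\le2m_r\qquad(r\ge0,\ \mathbf x\in[0,L]^N).$$

*Proof.* Write $h_i=H(x_i)$, $q_i=Q(x_i)$ and $\omega_i=\sqrt{h_i(1-h_i)}+\eta$. Lemma 4 and Cauchy's estimate give $|Q^{[a]}(x_i)|\le2^{-a}m_a\omega_i$ for $a\ge1$. By multilinearity, the value of our function at $\mathbf x+\mathbf y$ is
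$$\sum_{I\subseteq[N]}\partial_IF(\mathbf q)\prod_{i\in I}\sum_{a\ge1}Q^{[a]}(x_i)\,y_i^a.$$
A symmetric tensor spreads each monomial coefficient evenly over one or more entries. Its squared Frobenius norm is therefore at most the sum of the squared monomial coefficients.

For each $I$ there are at most $2^r$ choices of positive exponents $(a_i)_{i\in I}$ with sum $r$, and each has $\prod_i2^{-a_i}m_{a_i}\le2^{-r}m_r$. Hence
$$\|\mathbf T^{(r)}(\mathbf x)\|_{\mathrm F}^2\le m_r^2\sum_{I\subseteq[N]}\big(\partial_IF(\mathbf q)\big)^2\prod_{i\in I}\omega_i^2.\tag{7}$$
If $\mathbf X$ has independent Bernoulli coordinates with means $h_i$, Parseval's identity says that
$$\sum_{I\subseteq[N]}\big(\partial_IF(\mathbf h)\big)^2\prod_{i\in I}h_i(1-h_i)=\mathbb E\,F(\mathbf X)^2\le1.$$
The sum in (7) is a fixed polynomial in $\mathbf q$, $\boldsymbol\omega$ and the $2^N$ values of $F$. Its arguments lie in a bounded set, and each is within $\eta$ of the corresponding argument in Parseval's identity. By uniform continuity, the sum is at most 4 once $\eta$ is small enough in terms of $N$. ∎

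## 4 Data deletion

We fix the model in Section 4.1, give the scheme in Section 4.2, and prove the lower bounds in Sections 4.3 and 4.4.

### 4.1 The data deletion problem

Fix a profile. A scheme *handles $d$ deletions with error $\varepsilon$* if its prediction is within $\varepsilon$ of $f(\mathbf 1_D)$ with probability at least $1-\delta$, for every $\mathcal A$, $\phi$ and $|D|\le d$ such that $f=\phi\circ\mathcal A$ is $B$-stable on the segment from $\mathbf 0$ to $\mathbf 1_D$. Unless stated otherwise, $\delta=1/3$. Prediction has access to $\mathcal A$ only through the sketch.

The scheme has *overhead* $K$ if precomputation takes at most $K\,\mathsf{size}(\mathcal A)$ operations, the sketch consists of at most $Kp$ numbers, and prediction takes at most $K(\mathsf{size}(\phi)+d)$ operations. Shared randomness is free in both our upper and lower bounds. Storing the random directions explicitly would replace $p$ by $n+p$, as in [Gun26].

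The upper bound uses Gunn's model of exact arithmetic. The lower bounds count bits, since one exact real number can encode an entire table. By (2), replacing $K$ by $K^2$ moves $L_*$ by only $O(B_1)$. So the lower bound in Theorem 1 also holds for storage counted in words of up to $K$ bits.

### 4.2 Our data deletion scheme

Given integers $1\le k\le s$, let $q=\lceil8\ln(2s/\delta)\rceil$ and $J=q\lceil16s^24^se^{2s}\rceil$. The weights $c_r$ are those of Lemma 2 for $L=\sqrt d$. They do not depend on $\mathcal A$, $\phi$ or $D$, and we hard-code them.

**Algorithm 1: Precomputation** (from [Gun26]).

1. Draw independent random unit vectors $\boldsymbol\psi_1,\dots,\boldsymbol\psi_J\in\mathbb C^n$.
2. Store $\mathbf p_i=\mathcal A(z\boldsymbol\psi_i)$ for each $i$, computed over $R=\mathbb C[z]/(z^{s+1})$.

**Algorithm 2: Prediction by extrapolation.**

1. For each $i$, compute $\phi(\mathbf p_i)=\sum_{r\le s}y_{i,r}z^r$ over $R$.
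2. Let $\mathbf u=\mathbf 1_D/\sqrt d$. For $1\le r\le s$, compute $\nu_r=\mathsf{MOM}_q\big(\{n[r]\,y_{i,r}\langle\boldsymbol\psi_i,\mathbf u\rangle^r\}_{i\le J}\big)$.
3. Return $y_{1,0}+\sum_{r=1}^sc_r\nu_r$.

**Theorem 3.** *If $\sqrt d\le\frac2\pi S(k,s)-8B_1$ and $\delta\le1/3$, then Algorithms 1 and 2 handle $d$ deletions with error $30e^{-k}$, failure probability $\delta$, and overhead $O(e^{4s}\log(1/\delta))$.*

*Proof.* **The error.** Let $g(t)=f(t\mathbf u)-f(\mathbf 0)$. Since $\|\mathbf u\|\le1$, stability gives $|g^{[r]}|\le m_r$ on $[0,\sqrt d]$ for all $r\ge0$. Also $g(0)=0$ and $y_{1,0}=f(\mathbf 0)$.

We have $y_{i,r}=\langle\mathbf T^{(r)}(\mathbf 0),\boldsymbol\psi_i^{\otimes r}\rangle$. By Fact 1, the samples defining $\nu_r$ have mean $g^{[r]}(0)$ and variance at most $4^sm_r^2$. So except with probability $2se^{-q/8}\le\delta$,
$$|\nu_r-g^{[r]}(0)|\le\frac{e^{-s}}{2s}\,m_r\qquad(1\le r\le s).$$
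By Lemma 2, these errors change the output by at most $e^{-k}$, and extrapolation contributes at most $29e^{-k}$ more.

**The cost.** Each algorithm performs $J$ circuit evaluations over $R$. The sketch has $J(s+1)p$ entries, and the rest of prediction takes $O(J(d+s))$ operations. Since $4e^2<e^4$, the overhead is $O(e^{4s}\log(1/\delta))$. ∎

*Remark.* The proof uses Frobenius norms only at the origin. Elsewhere it needs only the derivatives in the direction of $\mathbf 1_D$.

### 4.3 A matching lower bound

**Theorem 4.** *Let $k\ge1$ and $s\ge14k$ be integers, and suppose $\sqrt d\ge\frac2\pi S(k,s)+9B_1$. For every $p$ and every $n\ge de^{2s}$, a scheme that handles $d$ deletions with error $e^{-14k}$ stores at least $0.08\,p\lfloor e^{2s}\rfloor$ bits.*

*Proof.* **The instances.** Let $G$ come from Lemma 3 with $L=\sqrt d$, and let $N=\lfloor e^{2s}\rfloor$. Choose disjoint blocks $D_1,\dots,D_N$ of $d$ examples each. The vectors $\mathbf u_j=\mathbf 1_{D_j}/\sqrt d$ are orthonormal. Put $x_j=\langle\mathbf u_j,\mathbf w\rangle$. For $\sigma\in\{\pm1\}^{p\times N}$, define
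$$\mathcal A_\sigma(\mathbf w)_i=\frac12\sum_{j=1}^N\sigma_{ij}\big(G(x_j)-G(0)\big).$$
Query $(i,j)$ deletes $D_j$ and measures parameter $i$.

**Stability.** On the segment from $\mathbf 0$ to $\mathbf 1_{D_j}$, we have $x_j\in[0,L]$ and $x_l=0$ for $l\ne j$. Thus $|f(\mathbf w)-f(\mathbf 0)|\le1$. For $r\ge1$,
$$\mathbf T^{(r)}(\mathbf w)=\frac12\sum_l\sigma_{il}\,G^{[r]}(x_l)\,\mathbf u_l^{\otimes r}.$$
The tensors $\mathbf u_l^{\otimes r}$ are orthonormal, so $\|\mathbf T^{(r)}(\mathbf w)\|_{\mathrm F}^2\le\frac14(1+Ne^{-2s})m_r^2\le m_r^2$. Every query therefore satisfies the promise.

**Decoding.** The correct answer is $\frac12\sigma_{ij}(G(L)-G(0))$. Since $s\ge14k$,
$$\tfrac12\big(G(L)-G(0)\big)\ge\tfrac12\big(\tfrac14e^{-11k}-e^{-14k}\big)>e^{-14k}.$$
The real part of an accurate prediction thus has sign $\sigma_{ij}$. Fact 2 applies to all $pN$ signs. ∎

The signs belong to the description of $\mathcal A_\sigma$, and can be thought of as training data that is never deleted. The bound therefore holds even if prediction is shown the contents of the deleted examples.

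*Proof of Theorem 1.* Let $\lambda=\ln(1/\varepsilon)\ge14$.

For the first part, take $k=\lceil\lambda\rceil+4\le2\lambda$ and $s=\lfloor\frac15\ln K\rfloor$. Then $30e^{-k}\le\varepsilon$. The hypothesis and (2) force $\ln K\ge e^{C-1}\lambda$. For large $C$ we therefore have $s\ge k$ and $s\ge\frac1{10}\ln K$, and the overhead $O(K^{4/5})$ is at most $K$. By (2),
$$S(k,s)\ge S(\lambda,\ln K)-(2+\ln20)B_1,$$
so Theorem 3 applies when $C$ is large enough.

For the second part, take $k=\lfloor\lambda/14\rfloor\ge\lambda/28$ and $s=\lceil\max(\lambda,\ln K)\rceil$. Then $\varepsilon\le e^{-14k}$, $s\ge14k$, and $0.08\lfloor e^{2s}\rfloor\ge K$. By (2),
$$S(k,s)\le S(\lambda,\ln K)+(2+\ln28)B_1,$$
so Theorem 4 applies when $C$ is large enough. ∎

### 4.4 Stability on the whole cube

The instances above are guaranteed to be stable only along the queried paths. We now show that requiring stability everywhere does not move the boundary between sketchable and unsketchable profiles.

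**Theorem 5.** *Suppose $\sum_rB_r/r<\infty$. There is $\varepsilon_B>0$ such that, for every $n$, every function $\{0,1\}^n\to[-\varepsilon_B,\varepsilon_B]$ extends to a polynomial that is $B$-stable on $[0,1]^n$. On the face $w_i=1$, the extension depends only on the given values on that face.*

*Proof.* Let $B_r'=\min(B_r,\beta)$. By dominated convergence, we can choose $\beta>0$ so that $4\pi\sum_rB_r'/r+4B_1'\le1$. Since $B_r\to0$, the product $\Lambda=\prod_rB_r/B_r'$ is finite, and $m_r'\le\Lambda m_r$ for all $r$. Set $\varepsilon_B=1/(4\Lambda)$.

Take $\eta$ from Lemma 5 with $N=n$, and apply Lemma 4 to $B'$. Both $H(0)$ and $1-H(1)$ are at most $e^{-2s}$. Choose $s$ large, truncate the Taylor series of $H$ at high order, and add a small affine correction. This gives a polynomial $Q$ with $Q(0)=0$ and $Q(1)=1$ that satisfies the hypothesis of Lemma 5 for $B'$ and $L=1$.

Write the given function as $\varepsilon_BF$ with $F$ multilinear, and let
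$$f(\mathbf w)=\varepsilon_B\,F(Q(w_1),\dots,Q(w_n)).$$
This has the required values on $\{0,1\}^n$ and the required dependence on faces. By Lemma 5, $\|\mathbf T^{(r)}(\mathbf w)\|_{\mathrm F}\le2\varepsilon_Bm_r'\le m_r/2$ on the cube for all $r\ge0$, which implies (1). ∎

*Proof of Theorem 2.* If the series diverges, then $S(k,s)\to\infty$ as $s\to\infty$ for every $k$, so Theorem 3 covers every $d$ and $\varepsilon$.

If it converges, assign an arbitrary value $\pm\varepsilon_B$ to each pair consisting of a parameter and a deletion set. Applying Theorem 5 to each parameter gives a learning algorithm with these counterfactual outcomes, all of whose coordinates are stable on the cube. A prediction with error below $\varepsilon_B$ reveals the corresponding sign, and Fact 2 gives the bound. ∎

Finally, at constant error the stronger promise can affect the leading term of Theorem 1 only through its constant factor.

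**Theorem 6.** *Let $s\ge2$ be an integer, and suppose $\sqrt d\ge4\pi S(0,s)+4B_1$ and $n\ge de^s$. Handling $d$ deletions with error $1/6$ requires $0.08\,p\lfloor e^s\rfloor$ bits, even if $f$ is promised to be $B$-stable on $[0,1]^n$.*

*Proof.* Use $N=\lfloor e^s\rfloor$ blocks, with $x_j$ and $\sigma$ as in Theorem 4. Let $F_i$ be multilinear, equal to $\sigma_{ij}$ at the $j$th standard basis vector $\mathbf e_j$, and zero elsewhere on $\{0,1\}^N$. Take $H$ from Lemma 4, and let $Q$ be a Taylor polynomial of $H$ satisfying the hypothesis of Lemma 5 with $L=\sqrt d$. Define
$$\mathcal A_\sigma(\mathbf w)_i=\tfrac14F_i(Q(x_1),\dots,Q(x_N)).$$
The map $\mathbf w\mapsto\mathbf x$ has orthonormal rows, so composing with it preserves the Frobenius norms of Taylor coefficients. By Lemma 5, every coordinate of $\mathcal A_\sigma$ is stable on the cube.

With $H$ in place of $Q$, the value at $\mathbf 1_{D_j}$ would be $\frac14\mathbb E\,F_i(\mathbf X)$ for a Bernoulli vector $\mathbf X$ that equals $\mathbf e_j$ except with probability $Ne^{-2s}\le e^{-2}$. This value has sign $\sigma_{ij}$ and modulus at least $\frac14(1-2e^{-2})>\frac16$. The same holds for $Q$ if its order is high enough. Fact 2 completes the proof. ∎

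So at fixed radius, storage doubly exponential in $\sqrt d$ is necessary under either promise. For stability on the whole cube, the best constant lies between $2/\pi$ and $4\pi$, and we leave its value open.

## References

- [Ban53] T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* 1:137–152, 1953.
- [Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.
- [Car26] T. Carleman. *Les fonctions quasi analytiques.* Gauthier-Villars, 1926.
- [CGR+25] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. COLT 2025.
- [CGT+26] Y. Chen, H. Golubovic, H. Tong, A. Maleki, A. Ilyas. Data attribution via sketched metadifferentiation. arXiv:2609.15044.
- [Gar07] J. Garnett. *Bounded Analytic Functions.* Springer, revised edition, 2007.
- [GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning-unlearning schemes. arXiv:2306.15744.
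- [Gun26] S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328.
- [Hir50] I. I. Hirschman. On the distribution of zeros of functions belonging to certain quasianalytic classes. *Amer. J. Math.* 72:396–406, 1950.
- [Hör83] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
- [IE25] A. Ilyas, L. Engstrom. MAGIC: Near-optimal data attribution for deep learning. Preprint, 2025.
- [KNR99] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8:21–49, 1999.
- [KW25] F. Koehler, B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371.
- [LMVZ26] C. Liaw, A. Mehta, G. Velegkas, F. Zhou. Sketching language models for context attribution. arXiv:2611.17313.
- [MS02] V. Matsaev, M. Sodin. Asymptotics of the Fourier and Laplace transforms in weighted spaces of analytic functions. *Algebra i Analiz* 14(4), 2002.
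- [NSV02] F. Nazarov, M. Sodin, A. Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions? arXiv:math/0208233.
- [RSS26] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.
- [SBW24] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR* 25, 2024.
- [Tre20] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60, 2020. arXiv:1908.11097.
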